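\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\def\L{\mathcal{L}}

\title{\LARGE \bf
Finite Global Passivity Shortage Requires Flat Inertia in Teleoperation of Revolute Manipulators with Linear Contact Force Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which remote manipulators have a finite passivity shortage, from commanded velocity to contact force, on their whole state space. The joints are revolute with unlimited travel, the gains are constant and positive definite, and the environment is a linear spring. Finiteness is equivalent to a condition on the inertia matrix alone, and this condition forces the inertia metric to be flat. For every curved metric, the shortage on positions and velocities of size $\rho$ grows at least like $\sqrt\rho$, whatever the storage function. For serial chains of rigid links, flatness is also sufficient, and it holds exactly when the inertia matrix is constant up to one sinusoidal coupling term. A finite shortage gives global delay-independent convergence of the velocities under a sufficiently dissipative wave channel. If the shortage is infinite, every constant upper strictly passive channel admits a periodic closed-loop solution, for each small enough delay and a suitable master robot.
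\end{abstract}

\section{INTRODUCTION}

Wave variables make a delayed communication channel passive~\cite{anderson,niemeyer}. This does not ensure stable teleoperation when the measured contact force is sent back to the operator, because the remote subsystem is then generally not passive. The upper strictly passive (USP) law of~\cite{tho} adds enough dissipation to the channel to cover the \emph{passivity shortage} of a linear remote robot. Tran, Miyoshi, and Tho~\cite{tran} extend this design to Euler--Lagrange manipulators. They bound the shortage by a linear matrix inequality (LMI) on compact sets that are assumed to contain the remote motion, and they suggest state-dependent storage matrices as a way to reduce conservatism.

This raises a question: which manipulators have a finite shortage when the compact sets are removed and every storage function is allowed? We show that the answer depends only on the inertia matrix, and that curvature is an obstruction.

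Centrifugal forces are known to defeat global properties of linear controllers in particular examples. A PD-controlled arm with a prismatic joint can fail to be input-to-state stable~\cite{angeli}, and a manipulator model that no scalar-gain PID law regulates globally is constructed in~\cite{zhao}. Our results cover all periodic inertia matrices. Flat inertia has been studied as the condition for linearizing robot dynamics by a change of coordinates~\cite{koditschek,spong,bedrossian}, and Koditschek~\cite{koditschek} asked how large that class of robots is. Arms with constant inertia are designed in~\cite{youcef}. Our main external tool is the theorem of Hopf~\cite{hopf} and Burago--Ivanov~\cite{burago}: a smooth Riemannian torus without conjugate points is flat.

For revolute joints, constant positive definite gains, and a linear environment, we obtain the following results:
\begin{itemize}
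\item A necessary and sufficient condition for a finite global shortage, independent of the gains (Theorem~\ref{th:criterion});
\item A rigidity theorem: every curved inertia metric admits a motion, periodic modulo full turns, under a constant nonzero torque, and so has infinite shortage (Theorem~\ref{th:flat});
\item An explicit description of the inertia matrices of rigid serial arms with finite shortage, which are exactly the flat ones (Theorem~\ref{th:serial});
\item A closed-loop converse: some constant USP channel gives global velocity convergence for all delays and all admissible masters if and only if the shortage is finite (Theorem~\ref{th:loop}).
\end{itemize}

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\L_2$ norm on the interval at hand, $H^j$ for Sobolev spaces, and $\oint$ for the integral over one period. Let $\Gamma=2\pi\ZZ^n$. The positive constants $c,C$ may change from line to line.

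\section{PROBLEM DESCRIPTION}

Let $q\in\RR^n$, $n\ge2$, be the remote position and $r$ its command ($q_s$ and $q_{sd}$ in~\cite{tran}). Put $v=\dot q$, $u=\dot r$, and $x=(v,q,r)$. The inertial torque of a motion, including the Coriolis terms, is
\begin{equation}\label{eq:tau}
\tau[q]=\tfrac{d}{dt}\big(M(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^\top M(q)\dot q\big).
\end{equation}
After gravity compensation, the remote subsystem of~\cite{tran} reads
\begin{equation}\label{eq:remote}
\tau[q]+Bv+Kq=K_sr+B_2u,\qquad F_e=K_eq.
\end{equation}
Here $K_s,B_2$ are the coordinating gains, $B$ is the total damping, $K_e$ is the environment stiffness, and $K=K_s+K_e$. Inputs $u$ are locally square integrable. The initial state, including $r(0)$, is arbitrary.

\begin{assumption}\label{ass}
The inertia matrix $M$ is $C^\infty$, symmetric positive definite, and $\Gamma$-periodic. The matrices $B,B_2,K_s,K_e$ are constant and symmetric positive definite.
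\end{assumption}

Thus $G=dq^\top M\,dq$ is a Riemannian metric on the torus $\RR^n/\Gamma$. We call $M$ \emph{flat} if the curvature tensor of $G$ vanishes.

For $0<\rho\le\infty$, let $\alpha^*(\rho)$ be the infimum of those $\alpha\ge0$ for which some function $V_s\ge0$ satisfies
\begin{equation}\label{eq:diss}
V_s(x(t))-V_s(x(0))\le\int_0^t\big(F_e^\top u+\alpha|u|^2\big)
\end{equation}
along all solutions that stay in $\{|q|\le\rho,\ |v|\le\rho\}$. No regularity of $V_s$ is required, and $\inf\emptyset=\infty$. Any level certified on this set by the LMI of~\cite{tran} is at least $\alpha^*(\rho)$. Our goal is to decide when the \emph{global shortage} $\alpha^*(\infty)$ is finite.

In terms of the net spring torque $g=K_sr-Kq$, system~\eqref{eq:remote} becomes
\begin{equation}\label{eq:g}
\tau[q]=g-Bv+B_2u,\qquad \dot g=K_su-Kv.
\end{equation}
Eliminating $u$ gives
\begin{equation}\label{eq:filter}
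\dot g=-Ag+A(\tau[q]+Bv)-Kv,\qquad A=K_sB_2^{-1},
\end{equation}
where $A$ has positive eigenvalues. Hence any $H^2$ motion $q$ can be realized by solving~\eqref{eq:filter} for $g$ and reading $u$ from~\eqref{eq:g}. A periodic $q$ extends to exactly one periodic solution.

Let $\kappa>0$ be the smallest eigenvalue of $K_s^{-1}K_e$. Since $K\succeq(1+\kappa)K_s$, we have $N:=K_s^{-1}-K^{-1}\succeq\kappa K^{-1}$. Also $F_e=K_sN(K_sr-g)$. With $U=\frac12v^\top Mv+\frac12g^\top K^{-1}g$, we obtain
\begin{align}
F_e^\top u&=\tfrac{d}{dt}\big(\tfrac12r^\top K_sNK_sr\big)-u^\top K_sNg,\label{eq:power}\\
\dot U&=-v^\top Bv+v^\top B_2u+g^\top K^{-1}K_su.\label{eq:U}
\end{align}
By~\eqref{eq:U}, solutions exist for all positive times.

\section{GLOBAL PASSIVITY-SHORTAGE ANALYSIS OF THE REMOTE SUBSYSTEM}

\subsection{A Gain-Independent Criterion}

A \emph{closed motion} is a path $\eta\in H^2_{\rm loc}(\RR;\RR^n)$ with $\eta(t+L)=\eta(t)+k$ for some $L>0$ and $k\in\Gamma$. We call it a \emph{latch} if $\tau[\eta]$ is constant and nonzero. Along a latch, inertial forces hold a steady load without any net gain in speed. Define
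\begin{equation}\label{eq:sigma}
\sigma(M)=\inf_{\eta,\ f\ne0}\ \frac1{L|f|^2}\int_0^L|\tau[\eta]-f|^2,
\end{equation}
where $\eta$ ranges over closed motions and $f$ over constant vectors. Rescaling time normalizes $|f|=1$. If a latch exists, then $\sigma(M)=0$.

The next lemma charges the controller spring against an approximate latch, releases it, and recovers the energy slowly.

\begin{lemma}[Energy-producing cycles]\label{lem}
Let Assumption~\ref{ass} hold and $\sigma(M)=0$. For all $\alpha\ge0$ and $0\le\mu<\kappa$, system~\eqref{eq:remote} has a periodic solution with
\begin{equation}\label{eq:J}
J:=\oint\big(F_e^\top u+\alpha|u|^2+\mu v^\top Bv\big)<0.
\end{equation}
If a latch exists and $\mu=0$, the solution can be chosen with $|q|,|v|\le C(1+\alpha)^2$, where $C$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Fix $t_1\ge1$. Choose a closed motion $\eta$ and a unit vector $f$ such that $e=\tau[\eta]-f$ has mean square at most $t_1^{-2}$. Write $\eta(s)=ks/L+\tilde\eta(s)$ with $\tilde\eta$ periodic. Reversing time if necessary, we may assume $k^\top KNf\ge0$. Put
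$$\omega=\max\{1,\,2L,\,\sup|\eta'|,\,\sup|\tilde\eta|\},\qquad W=\omega^4t_1^3.$$
Until the last paragraph, constants depend only on the data in Assumption~\ref{ass}.

\emph{Charging.} On $[0,t_1]$, take $q(t)=\eta(\omega t^2/2)$ and $g(0)=0$. Then $|v|\le\omega^2t$ and
$$\tau[q]=\omega^2t^2(f+e)+\omega M\eta'.$$
Since $\omega t_1^2/2\ge L$,
$$\int_0^{t_1}t^4|e(\omega t^2/2)|^2dt\le\frac{t_1^3}{\omega}\int_0^{\omega t_1^2/2}|e|^2\le t_1^3.$$
So $\Delta=\omega^2t^2e+\omega M\eta'+Bv$ satisfies $\|\Delta\|^2\le CW$. For $h=g-\omega^2t^2f$, equations~\eqref{eq:g}--\eqref{eq:filter} give $h(0)=0$ and
$$\dot h=-Ah+A\Delta-Kv-2\omega^2tf,\qquad B_2u=\Delta-h.$$
As $-A$ is Hurwitz,
\begin{equation}\label{eq:W}
\|u\|^2+\|v\|^2+\|h\|^2+\sup|h|^2+\sup|v|^2\le CW.
\end{equation}
In particular, $g_1=g(t_1)$ satisfies $|g_1|^2\ge(t_1/2-C)W$. Using $K_su=\dot g+Kv$, we find
\begin{multline*}
\int_0^{t_1}u^\top K_sNg=\tfrac12g_1^\top Ng_1+\int_0^{t_1}v^\top KNh\\
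+\omega^2\int_0^{t_1}t^2v^\top KNf.
\end{multline*}
The second term is at least $-CW$ by~\eqref{eq:W}. In the third, the linear part of $\eta$ contributes a nonnegative amount, and $\tilde\eta$ contributes at least $-CW$ after an integration by parts. The left side is therefore at least $\frac\kappa2g_1^\top K^{-1}g_1-CW$.

\emph{Release.} Put $u=0$ for $t>t_1$. By~\eqref{eq:U} and LaSalle's principle, $(v,g)\to0$. The convergence is exponential, because the linearization is a fully damped oscillator. Moreover,
$$\int_{t_1}^\infty v^\top Bv=U(t_1)\le\tfrac12g_1^\top K^{-1}g_1+CW.$$
Combining the two phases gives
\begin{align*}
J_\infty&:=\int_0^\infty\big(-u^\top K_sNg+\alpha|u|^2+\mu v^\top Bv\big)\\
&\le\big(C(1+\alpha)-c(\kappa-\mu)t_1\big)W.
\end{align*}
Take $t_1$ to be a large fixed multiple of $(1+\alpha)/(\kappa-\mu)$, so that $J_\infty<0$.

\emph{Return.} Let $\chi:[0,2]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ near $2$. Since $\dot q(0)=0$, the path
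$$q_P(t)=q(0)+\chi(t/P)\big(q(t)-q(0)\big),\qquad 0\le t\le2P,$$
extends to a $2P$-periodic $H^2$ motion. As $P\to\infty$, both $\dot q_P$ and $\tau[q_P]$ tend to zero in $\L_2[P,2P]$. The solution of~\eqref{eq:filter} for $q_P$ starting from zero thus equals $g$ on $[0,P]$, and it tends to zero on $[P,2P]$ uniformly and in $\L_2$. The periodic solution differs from it by $e^{-At}o(1)$. By~\eqref{eq:power}, the corresponding value of $J$ tends to $J_\infty$. This proves~\eqref{eq:J}.

If $\eta$ is a latch, then $\eta$ and $\omega$ can be kept fixed as $t_1$ varies. During charging, $|q|,|v|,|g|\le Ct_1^2$. These bounds persist during release, since $U$ decreases and $r$ is constant. The bounds on $q$ and $v$ pass to $q_P$.
\end{proof}

\begin{theorem}[Finiteness criterion]\label{th:criterion}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item $\alpha^*(\infty)<\infty$;
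\item $\sigma(M)>0$;
\item There are $\alpha,c,C>0$ such that, for every solution of~\eqref{eq:remote} and every $t\ge0$,
\begin{multline}\label{eq:strict}
c|x(t)|^2+\int_0^t\big(|v|^2+|g|^2\big)\\
\le C|x(0)|^2+\int_0^t\big(F_e^\top u+\alpha|u|^2\big).
\end{multline}
\end{enumerate}
\end{theorem}

\begin{proof}
A cycle from Lemma~\ref{lem} contradicts~\eqref{eq:diss}, so 1) implies 2). Under 3), the supremum of $-\int_0^t(F_e^\top u+\alpha|u|^2)$ over $t$ and $u$ is finite for each initial state. This available storage satisfies~\eqref{eq:diss}~\cite{willems}, which gives 1).

Now assume $\sigma=\sigma(M)>0$. We claim that, on every interval of unit length,
\begin{equation}\label{eq:obs}
\|g\|\le CD,\qquad D^2:=\|v\|^2+\|u\|^2.
\end{equation}
Let $f$ be the value of $g$ at the left endpoint. By~\eqref{eq:g},
$$\sup|g-f|+\|\tau[q]-f\|\le CD.$$
Choose $t_a$ in the first third and $t_b$ in the last third of the interval, with $|v|\le\sqrt3D$ at both times. Integrating~\eqref{eq:tau} over $[t_a,t_b]$ yields $|f|\le C(D+D^2)$. This proves~\eqref{eq:obs} when $D\le1$.

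When $D>1$, we extend $q|_{[t_a,t_b]}$ to a closed motion by three pieces, each of duration $\delta=\sigma/36$. The first brakes uniformly to rest along the geodesic tangent to $v(t_b)$. The third accelerates uniformly from rest along a geodesic and ends at $(q(t_a),v(t_a))$ modulo $\Gamma$. On these two pieces the torque is at most $CD/\delta$. The second joins the two rest points on the compact torus, with torque at most $C/\delta^2$. The period is at least $1/3$, so~\eqref{eq:sigma} gives
$$\tfrac\sigma3|f|^2\le CD^2+6\delta|f|^2+C_\delta(1+D)^2.$$
Since $6\delta=\sigma/6$, we get $|f|\le CD$, and~\eqref{eq:obs} follows.

Given $t$, replace $u$ by zero after time $t$ and work on $[0,\lceil t\rceil]$. Summing the squares of~\eqref{eq:obs} gives $\|g\|\le C(\|v\|+\|u\|)$. From~\eqref{eq:U},
$$U(t)+\|v\|^2\le CU(0)+C\|u\|\big(\|v\|+\|g\|\big).$$
Young's inequality now yields
$$U(t)+\|v\|^2+\|g\|^2\le CU(0)+C\|u\|^2.$$
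Integrating~\eqref{eq:power} and using this bound on $\|g\|$, we also get
$$c|r(t)|^2\le C|x(0)|^2+C\|u\|^2+\int_0^tF_e^\top u.$$
The sum of the last two inequalities gives~\eqref{eq:strict}.
\end{proof}

\subsection{Curvature Forces an Infinite Shortage}

\begin{theorem}[Rigidity]\label{th:flat}
Let Assumption~\ref{ass} hold. If $M$ is not flat, then it has a latch. Consequently, for some $c>0$,
\begin{equation}\label{eq:rate}
\alpha^*(\rho)\ge c\sqrt\rho-1\quad\text{for all }\rho>0,
\end{equation}
and $\alpha^*(\infty)=\infty$.
\end{theorem}

\begin{proof}
Once a latch exists,~\eqref{eq:rate} follows from Lemma~\ref{lem}. We assume that there is no latch and prove flatness. Let $d$ be the distance of $G$ on $\RR^n$. Step~1 is where the absence of latches is used. Steps~2 and~3 adapt the calibration arguments of~\cite{burago,mather}.

\emph{Step 1: for each $k\in\Gamma\setminus\{0\}$, the number $\ell(k)=d(y,y+k)$ does not depend on $y$.}
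Consider paths $\eta(t)=z+kt+\xi(t)$, where $z\in\RR^n$ and $\xi$ lies in the Hilbert space of $1$-periodic $H^1$ functions with zero mean. Let
$$E(z,\xi)=\tfrac12\int_0^1\dot\eta^\top M(\eta)\dot\eta,\qquad E_0=\inf E.$$
If $\nabla_\xi E=0$, then $\tau[\eta]$ annihilates all periodic functions of zero mean. It is therefore constant, and $\eta$ is smooth. As there is no latch, the constant is zero and $\eta$ is a geodesic.

We need the following compactness property. If $E(z_j,\xi_j)$ is bounded and $\nabla_\xi E(z_j,\xi_j)\to0$, then a subsequence converges, with $z_j$ taken modulo $\Gamma$. Indeed, we may assume that $z_j$ converges and that $\xi_j\to\xi$ weakly and uniformly. Testing the gradient against $\xi_j-\xi$ then gives $\int(\dot\xi_j-\dot\xi)^\top M(\eta_j)(\dot\xi_j-\dot\xi)\to0$.

The values of $E$ on $\{\nabla_\xi E=0\}$ thus form a closed set. This set has measure zero by Sard's theorem. To see this, note that the values below a given bound are, for large $m$, critical values of $\frac m2\sum_{i=1}^md(y_{i-1},y_i)^2$ with $y_m=y_0+k$. That function of finitely many variables is smooth where consecutive points are close.

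Hence there are $E_0<a<a'$, arbitrarily close to $E_0$, such that the norm of $\nabla_\xi E$ is at least some $\delta>0$ on $\{a\le E\le a'\}$. The flow of $-\nabla_\xi E$ is forward complete because $E\ge0$. Its map $\Phi$ at time $(a'-a)/\delta^2$ is continuous, preserves $z$, and sends $\{E\le a'\}$ into $\{E\le a\}$. Also, $E(z+h,\xi)\le e^{C|h|}E(z,\xi)$ for all $h\in\RR^n$.

Choose $R$ with $|\xi(0)|\le R$ on $\{E\le a\}$, and a point $(z_0,\xi_0)$ of that set. Fix $y\in\RR^n$. For $|z-y|\le R$, start at $(z_0,\xi_0)$ and repeat the following $m$ times: add $(z-z_0)/m$ to the first component, then apply $\Phi$. For large $m$, each translation keeps $E\le a'$. We obtain a continuous map $z\mapsto\xi_z$ with $E(z,\xi_z)\le a$. By Brouwer's theorem, $z\mapsto y-\xi_z(0)$ has a fixed point in this ball. The corresponding path joins $y$ to $y+k$, so
$$2E_0\le d(y,y+k)^2\le2a.$$
Letting $a\to E_0$ completes the step.

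\emph{Step 2: almost calibrated translations.}
Since $\ell(k)=\ell(-k)$ is comparable to $|k|$, the expression $\sup_{k\ne0}p^\top k/\ell(k)$ is a norm of $p\in\RR^n$. Let $\Sigma$ be its unit sphere. For $p\in\Sigma$, let $\mathcal F_p$ be the set of functions $\psi$ that are $1$-Lipschitz for $d$ and satisfy
$$\psi(y+k)=\psi(y)+p^\top k,\qquad y\in\RR^n,\ k\in\Gamma.$$
This set contains $y\mapsto\inf_{k\in\Gamma}[d(k,y)+p^\top k]$. The \emph{defect} of a path is its length minus the increase of $\psi$ along it. Defects are nonnegative and additive. We claim that
\begin{equation}\label{eq:defect}
\inf_{k\ne0}\big(\ell(k)-p^\top k\big)=0.
\end{equation}

Given $0<\varepsilon<1/2$, choose $m$ so that any $m+1$ points of the torus include two within distance $\varepsilon$. Choose $k\ne0$ with $p^\top k\ge(1-\varepsilon/m)\ell(k)$. Concatenate translates of a shortest segment from $0$ to $k$ into a unit-speed path $\eta$. Its mean defect per unit time is at most $\varepsilon/m$, so some time interval of length $m$ has defect at most $\varepsilon$. In that interval there are $s,t$ with $t-s\ge1$ and $d(\eta(t),\eta(s)+k')\le\varepsilon$ for some $k'\in\Gamma$. Then
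$$\ell(k')\le t-s+\varepsilon,\qquad p^\top k'\ge t-s-2\varepsilon>0,$$
which proves~\eqref{eq:defect}.

\emph{Step 3: every geodesic minimizes.}
Fix $y$. Say that $\psi$ \emph{calibrates} a $1$-Lipschitz path $\eta:\RR\to\RR^n$ with $\eta(0)=y$ if $\psi(\eta(t))=\psi(y)+t$ for all $t$. Such a path preserves distances, so it is a globally minimizing geodesic.

Take a minimizing sequence $k_j$ in~\eqref{eq:defect}, and concatenate translates of a shortest segment from $y$ to $y+k_j$. By Step~1, the defect per period is $\ell(k_j)-p^\top k_j\to0$ for every $\psi\in\mathcal F_p$. The periods are bounded away from zero. By the Arzel\`a--Ascoli theorem, a subsequence converges to a path $\eta_p$ that is calibrated by every $\psi\in\mathcal F_p$.

Any path through $y$ calibrated by one $\psi\in\mathcal F_p$ equals $\eta_p$. Indeed, its past followed by the future of $\eta_p$ is calibrated, and so has no corner.

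This uniqueness shows that $p\mapsto\dot\eta_p(0)$ is odd, because $-\mathcal F_p=\mathcal F_{-p}$. It also gives continuity. If $p_j\to p$, take $\psi_j\in\mathcal F_{p_j}$ with $\psi_j(y)=0$. Every subsequence has a further one along which $\psi_j$ and $\dot\eta_{p_j}(0)$ converge. The limit function lies in $\mathcal F_p$ and calibrates the limit geodesic, which must be $\eta_p$.

By Borsuk's theorem, a continuous odd map from $\Sigma$ to the unit tangent sphere at $y$ is onto. Every geodesic through $y$ is therefore globally minimizing. Since $y$ is arbitrary, $G$ has no conjugate points, and it is flat by~\cite{burago}.
\end{proof}

\begin{remark}
For general periodic $M$, flatness is not sufficient. Let $n=3$ and $\varrho=(y_1^2+y_2^2)^{1/2}$. Rotate the normal discs of the circle $\{\varrho=1,\ y_3=0\}$ by a right angle near that circle, cut the rotation off in a thin tube, and repeat this periodically. This gives a diffeomorphism $q=\Psi(y)$ with $\Psi_3=\varrho-1$ near the circle. The metric $|dy|^2$ is flat and periodic in $q$. Unit-speed motion along the circle satisfies $\ddot y=-\nabla\Psi_3$, so it is a latch with torque $(0,0,-1)$. The next theorem excludes such examples for serial arms.
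\end{remark}

\subsection{Classification of Serial Arms}

A \emph{rigid serial arm} is a fixed-base open chain of rigid links with revolute joints about arbitrary axes in space. Its kinetic energy is that of the link masses. Geared rotor inertias are not included.

\begin{theorem}[Serial arms]\label{th:serial}
For a rigid serial arm under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item $\alpha^*(\infty)<\infty$;
\item $M$ is flat;
\item For some constant matrix $M_0$, $a\in\RR^n$ (possibly zero), $m\in\ZZ^n\setminus\{0\}$, and $\phi\in\RR$,
\begin{equation}\label{eq:form}
M(q)=M_0+\cos(m^\top q+\phi)\,(am^\top+ma^\top).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:flat} shows that 1) implies 2).

Assume 3). The restriction of $G$ to $\ker m^\top$ is constant. In suitable linear coordinates $(y,s)$ with $s=m^\top q$, we thus have
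$$G=|dy+\beta(s)ds|^2+h(s)^2ds^2,$$
where $\beta$ and $h>0$ are $2\pi$-periodic. The torque components satisfy
$$\tau_y=\tfrac d{dt}(\dot y+\beta\dot s),\qquad(\tau_s-\beta^\top\tau_y)/h=\tfrac d{dt}(h\dot s).$$
Both expressions have zero mean along a closed motion. If $\tau-f$ has root mean square $\varepsilon$, the first gives $|f_y|\le C\varepsilon$, and the second then gives $|f_s|\le C\varepsilon$. Hence $\sigma(M)>0$, and 1) follows from Theorem~\ref{th:criterion}.

We prove that 2) implies 3) by induction on the number of joints. For one joint, $M$ is constant. In general, $M$ does not depend on $q_1$, so $\partial_1$ is a Killing field. Killing fields of a flat torus are parallel. Therefore $M_{11}$ is constant and the one-form $\theta=\sum_{j\ge2}M_{1j}dq_j$ is closed.

Use Cartesian coordinates $X=(X_1,X_2,X_3)$ fixed in link~1, with joint axis~2 as the vertical $X_3$-axis, and put $w=X_1+\mathrm iX_2$. Integrals below are over the mass of links $2,\dots,n$. For each particle, $X_3$ and $e^{-\mathrm iq_2}w$ do not depend on $q_2$. We may reverse the sign of any joint angle, since this preserves the form~\eqref{eq:form}.

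\emph{Case 1: axes 1 and 2 are parallel.} Orient them alike, and let axis~1 be $w=-l$. Since $\int|w+l|^2$ does not depend on $q_2$, we have $l\int w\equiv0$. Expanding $\int|dw+\mathrm i(w+l)dq_1|^2$ then gives
$$G=c\,dq_1^2+G'(q_1+q_2,q_3,\dots,q_n),$$
where $G'$ is the metric of the arm formed by links $2,\dots,n$. This is a Riemannian product, so $G'$ is flat. The induction hypothesis gives~\eqref{eq:form}.

\emph{Case 2: the axes are not parallel.} We may let axis~1 pass through $(0,l,0)$ with direction $(\sin\beta,0,\cos\beta)$, where $\sin\beta\ne0$. Then
$$M_{11}=\text{const}+\int\big[(X_1\cos\beta-X_3\sin\beta)^2+(X_2-l)^2\big]$$
and
\begin{align}
\theta={}&\cos\beta\int(X_1dX_2-X_2dX_1+l\,dX_1)\notag\\
&+\sin\beta\int(X_2dX_3-X_3dX_2-l\,dX_3).\label{eq:theta}
\end{align}
The second harmonic of $M_{11}$ in $q_2$ vanishes, which gives
\begin{equation}\label{eq:w2}
\int w^2\equiv0.
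\end{equation}
The first harmonic of $d\theta$ in $q_2$ is $2\sin\beta\int dX_2\wedge dX_3$, and it also vanishes. Evaluating it on $(\partial_2,\partial_j)$, and then shifting $q_2$ by $\pi/2$, gives
\begin{equation}\label{eq:wz}
\int X_1\,\partial_jX_3\equiv\int X_2\,\partial_jX_3\equiv0,\qquad j\ge3.
\end{equation}

Suppose that some axis $j\ge3$ is not vertical in some configuration. Let $O$ be a point on it, and let $\nu\ne0$ be the cross product of the vertical unit vector with its direction. Then $\partial_jX_3=\nu^\top(X-O)$ on links $j,\dots,n$, and $\partial_jX_3=0$ on the others. As $\nu$ is horizontal,~\eqref{eq:wz} gives
$$\int_{\text{links}\,\ge j}(\nu^\top X)\,\nu^\top(X-O)=0$$
for all $q_j$. Since $\nu$ is perpendicular to axis $j$, the average of the left side over $q_j$ is $\frac12|\nu|^2M_{jj}>0$. This is a contradiction.

So axes $2,\dots,n$ are vertical, and we orient them upward. Each particle has constant height, and
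$$w=\sum_{j\ge2}c_je^{\mathrm i\vartheta_j},\qquad\vartheta_j=q_2+\dots+q_j.$$
Here $c_j$ is a complex function of the particle. It vanishes on links before $j$ and equals a constant $l_j$ on links after $j$. For $i<j$, identity~\eqref{eq:w2} gives $l_i\int c_j=\int c_ic_j=0$, and hence $\int\bar c_ic_j=0$. With $I_j=\int|c_j|^2$, formula~\eqref{eq:theta} becomes
$$\theta=d\psi=\sum_{j\ge2}\big(I_j\cos\beta+a_j\cos(\vartheta_j+\phi_j)\big)d\vartheta_j$$
for constants $a_j,\phi_j$ and a function $\psi(\vartheta)$. Moreover,
\begin{align*}
G&=M_{11}dq_1^2+2\,dq_1d\psi+\textstyle\sum_jI_jd\vartheta_j^2\\
&=M_{11}\Big(dq_1+\frac{d\psi}{M_{11}}\Big)^2+\Big[\textstyle\sum_jI_jd\vartheta_j^2-\dfrac{d\psi^2}{M_{11}}\Big].
\end{align*}
This is again a product, so the metric in brackets is flat. It is the metric of the spacelike graph of $\psi/\sqrt{M_{11}}$ in Minkowski space. By the Gauss equation, all $2\times2$ minors of the Hessian of $\psi$ vanish. That Hessian is diagonal with entries $-a_j\sin(\vartheta_j+\phi_j)$, so at most one $a_j$ is nonzero. The first expression for $G$ now has the form~\eqref{eq:form}.
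\end{proof}

\section{CONSEQUENCES FOR THE WAVE-BASED COMMUNICATION LAW}

\subsection{Structure of the Closed Loop}

Let $T>0$ be the delay, and let $b>0$, $\gamma_l\le0$, $\gamma_r<0$ be the channel parameters. Put $Z=1/(4b^2)$. In terms of the scaled outgoing waves
$$w_m=F_{md}+(Z+\gamma_l)\dot q_m,\qquad w_s=F_e-(Z+\gamma_r)u,$$
the USP law of~\cite{tho,tran} is
\begin{equation}\label{eq:channel}
\begin{aligned}
F_e+(Z-\gamma_r)u&=w_m(t-T),\\
F_{md}-(Z-\gamma_l)\dot q_m&=w_s(t-T).
\end{aligned}
\end{equation}
Its storage $V_c=b^2\int_{t-T}^t(|w_m|^2+|w_s|^2)$ satisfies
\begin{equation}\label{eq:Vc}
\dot V_c=F_{md}^\top\dot q_m-F_e^\top u+\gamma_l|\dot q_m|^2+\gamma_r|u|^2.
\end{equation}
The master and the operator obey
\begin{multline}\label{eq:master}
\tau_m[q_m]+B_m(q_m,\dot q_m)\dot q_m\\=K_h(q_{md}-q_m)+F_h^\star-F_{md}.
\end{multline}
Here $\tau_m$ is~\eqref{eq:tau} for an inertia matrix $M_m$, both $K_h\succ0$ and $q_{md}$ are constant, and $F_h^\star\in\L_2\cap\L_\infty$. We call the master \emph{admissible} if $M_m$ and $B_m$ are smooth, symmetric, and uniformly positive definite. Such masters satisfy the hypotheses of~\cite{tran}. Initial states and bounded initial wave histories are arbitrary.

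\subsection{Global Convergence and Its Converse}

\begin{theorem}[Closed-loop alternative]\label{th:loop}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item \emph{(Finite shortage):} Let $\alpha$ be as in~\eqref{eq:strict} and $\gamma_r<-\alpha$. For every delay, admissible master, and initial condition, $x,q_m,\dot q_m$ are bounded and $v,\dot q_m\to0$.
\item \emph{(Infinite shortage):} Let $\alpha^*(\infty)=\infty$, $F_h^\star=0$, and
\begin{equation}\label{eq:small}
16|\gamma_l|b^4T^2K_e^2\prec\kappa B.
\end{equation}
For every $\gamma_r<0$, $K_h$, and $q_{md}$, there is an admissible master, $\Gamma$-periodic in $q_m$, for which the loop has a periodic solution with $\dot q_m$ nowhere zero.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), we follow the energy argument of~\cite{tran}, with~\eqref{eq:strict} in place of the LMI. Solutions are constructed by the method of steps. Let $V_m$ be the kinetic energy of the master plus the energy of the hand spring. By~\eqref{eq:Vc}--\eqref{eq:master},
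$$\dot V_m+\dot V_c\le-c|\dot q_m|^2+C|F_h^\star|^2-F_e^\top u+\gamma_r|u|^2.$$
Integrating and adding~\eqref{eq:strict} shows that $x,q_m,\dot q_m$ are bounded, so solutions are global. It also shows that $u,v,g,\dot q_m\in\L_2$. By~\eqref{eq:U}, both $U$ and $\dot U$ are integrable, so $v\to0$. By~\eqref{eq:channel}, $F_{md}$ lies in $\L_\infty+\L_2$, and hence so does $\ddot q_m$. Thus $\dot q_m$ is uniformly continuous, and it tends to zero by Barbalat's lemma.

We prove 2) in three steps.

\emph{Step 1: a cycle that delivers energy to the master.}
For a periodic solution of~\eqref{eq:remote}, set
\begin{equation}\label{eq:qm}
q_m=\mathcal Dr+\frac1{2Z}\int_{t-T}^{t+T}F_e,
\end{equation}
where
$$2Z(\mathcal Dr)(t)=(Z-\gamma_r)r(t+T)+(Z+\gamma_r)r(t-T).$$
Define $F_{md}$ by the second equation of~\eqref{eq:channel}. The first then holds by~\eqref{eq:qm}. Over a period, $\|\dot q_m\|\le4b^2T\|K_ev\|+C\|u\|$. By~\eqref{eq:Vc},~\eqref{eq:small}, and Young's inequality, there are $\alpha\ge0$ and $0\le\mu<\kappa$, independent of the solution, such that
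$$\oint F_{md}^\top\dot q_m=\oint\big(F_e^\top u+|\gamma_r||u|^2+|\gamma_l||\dot q_m|^2\big)\le J.$$
Lemma~\ref{lem} therefore gives a cycle with
\begin{equation}\label{eq:gain}
\oint F_{md}^\top\dot q_m<0.
\end{equation}
Fix its period. The left side of~\eqref{eq:gain} is a continuous function of the periodic motion $q\in H^2$, so~\eqref{eq:gain} holds on a nonempty open subset of $H^4$.

\emph{Step 2: general position.}
We choose $q$ in this subset so that $q_m$, as a curve on the torus, is a smooth immersion with at most transverse double points.

Since $|Z+\gamma_r|<Z-\gamma_r$, the operator $\mathcal D$ is invertible on each periodic $H^j$. By~\eqref{eq:tau}--\eqref{eq:remote}, the function $r-B_2^{-1}M(q)\dot q$ is obtained by applying $(B_2\frac d{dt}+K_s)^{-1}$ to a smooth function of $(q,\dot q)$. The derivative of the smooth map $q\mapsto q_m$, from $H^4$ to $H^3$, therefore has the form
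$$\xi\mapsto\mathcal DB_2^{-1}M(q)\dot\xi+\Lambda\xi,$$
with $\Lambda$ bounded on $H^1$ and on $H^2$. Given a smooth periodic $\varphi$, subtract from $M^{-1}B_2\mathcal D^{-1}\varphi$ its mean, and let $\xi$ be the zero-mean primitive. The resulting variation of $q_m$ is $\varphi+\varphi_1$, where
$$\|\varphi_1\|_{C^j}\le C\|\varphi_1\|_{H^{j+1}}\le C\|\varphi\|_{H^j},\qquad j=0,1.$$
Narrow bumps can have prescribed values at finitely many times and arbitrarily small $\L_2$ norm. They can also have a prescribed slope at one time and arbitrarily small $H^1$ norm. Hence $q\mapsto\dot q_m(t)$ is a submersion, and so is $q\mapsto(q_m(t_1),q_m(t_2),q_m(t_3))$ for distinct times.

We apply the parametric transversality theorem~\cite{abraham}: if a $C^1$ family of maps, with parameter in an open subset of a separable Banach space, is transverse to a submanifold of codimension at least the dimension of the domain, then so is a generic member. The conditions for a zero velocity, a double point modulo $\Gamma$, and a triple point involve $1$, $2$, and $3$ times and have codimensions $n$, $n$, and $2n$. For generic $q$, the curve is thus immersed, has no triple points, and has only transverse double points (none if $n\ge3$). These properties together are open, so we may take $q$ smooth.

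\emph{Step 3: the master.}
Let $F=K_h(q_{md}-q_m)-F_{md}$. By~\eqref{eq:gain}, there is $\beta>0$ with $\oint F^\top\dot q_m=2\beta\oint|\dot q_m|^2$. Choose a positive periodic function $E_m$ with
$$\dot E_m=F^\top\dot q_m-2\beta|\dot q_m|^2.$$
There is a smooth metric $M_m$ on the torus with $\frac12\dot q_m^\top M_m\dot q_m=E_m$ along the curve. Locally, take coordinates in which the one or two branches are coordinate axes, and use a diagonal metric. The requirement is affine in $M_m$, so a partition of unity patches these local metrics together.

Put $\zeta=F-\tau_m[q_m]-\beta\dot q_m$. Since $\dot q_m^\top\tau_m[q_m]=\dot E_m$, we have $\zeta^\top\dot q_m=\beta|\dot q_m|^2$. The curve $(q_m,\dot q_m)$ is embedded in the tangent bundle of the torus. Hence $\zeta/|\dot q_m|$ extends to a smooth compactly supported function $\hat\zeta$ on that bundle. Set $B_m=\beta I_n+\hat\zeta\hat\zeta^\top/\beta$. Along the curve, $B_m\dot q_m=\beta\dot q_m+\zeta$, which is~\eqref{eq:master}.
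\end{proof}

\begin{remark}
Condition~\eqref{eq:small} holds for every channel when $T$ is small, and for all $T$ when $\gamma_l=0$. So some constant USP channel gives global velocity convergence for all delays and all admissible masters exactly when $\sigma(M)>0$. For a curved remote arm, the boundedness assumption in~\cite{tran} is therefore a real restriction on the initial data. The master in part 2) depends on the channel and the delay, and it is not claimed to be a serial arm.
\end{remark}

\section{ILLUSTRATION ON A TWO-LINK ARM}

The example of~\cite{tran} has
$$M(q)=\begin{pmatrix}\frac{17}4+2\cos q_2&2+\cos q_2\\2+\cos q_2&2\end{pmatrix}.$$
Its design model uses $K_s=K_e=100I_2$, $B_2=20I_2$, and $B=20.5I_2$. The motion $\eta(t)=(t,\pi/2)$ has $\tau[\eta]=(0,1)$, so it is a latch: spinning the shoulder holds the elbow against a steady torque. The global shortage is thus infinite.

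The cycle of Lemma~\ref{lem} is explicit here. Take $q=(50t^2,\pi/2)$, with shoulder speed $\Omega=100t$. Then $\tau[q]=(425,\,200+\Omega^2)$, and~\eqref{eq:g}--\eqref{eq:filter} give
$$g=(0,\Omega^2)+O(\Omega),\qquad u=(2\Omega,2\Omega)+O(1).$$
Since $N=I_2/200$, a cycle that is released at speed $\Omega$ and returned slowly has
$$\oint F_e^\top u=-\frac{\Omega^4}{400}+O(\Omega^3),\qquad\oint|u|^2=\frac{2\Omega^3}{75}+O(\Omega^2).$$
It requires $\alpha\ge3\Omega/32-O(1)$. These cycles lie far outside the set $[-\pi,\pi]^2\times[-1,1]^2$ on which $\alpha=5.7709$ is computed in~\cite{tran}, so they do not conflict with that value.

For the channel used there, $b=0.06$, $\gamma_l=-20$, and $T=0.2$. The left side of~\eqref{eq:small} is about $1.66I_2$, while $\kappa B=20.5I_2$. Part 2) of Theorem~\ref{th:loop} therefore applies to this remote arm, channel, and delay.

\section{CONCLUSION}

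For revolute manipulators with constant positive definite gains and a linear environment, finiteness of the global passivity shortage is a property of the inertia matrix. It requires zero curvature, and for rigid serial arms it is equivalent to the form~\eqref{eq:form}. For every curved arm, no storage function and no choice of such gains gives a shortage level valid on the whole state space.

Two questions remain open. We have not determined for which arms the exponent $1/2$ in~\eqref{eq:rate} is sharp. We also have not decided whether a channel that violates~\eqref{eq:small} at a known delay can globally stabilize a curved arm with all admissible masters.

\begin{thebibliography}{99}
\bibitem{anderson} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.
\bibitem{niemeyer} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol.~16, 1991.
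\bibitem{tho} H. D. Tho \emph{et al.}, ``On stabilizing communication law for bilateral force-reflecting teleoperation systems,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{tran} G. Q. B. Tran, T. Miyoshi, and H. D. Tho, ``Wave-based bilateral teleoperation between nonlinear manipulators with direct contact force feedback,'' arXiv:2608.20043, 2026.
\bibitem{angeli} D. Angeli, E. D. Sontag, and Y. Wang, ``A characterization of integral input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{zhao} C. Zhao, J. Zhu, and L. Guo, ``On global regulatability of robot manipulators by classical PID,'' arXiv:2609.01207, 2026.
\bibitem{koditschek} D. E. Koditschek, ``Robot kinematics and coordinate transformations,'' in \emph{Proc. IEEE Conf. Decis. Control}, 1985.
\bibitem{spong} M. W. Spong, ``Remarks on robot dynamics: Canonical transformations and Riemannian geometry,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 1992.
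\bibitem{bedrossian} N. S. Bedrossian, ``Linearizing coordinate transformations and Riemann curvature,'' in \emph{Proc. IEEE Conf. Decis. Control}, 1992.
\bibitem{youcef} K. Youcef-Toumi and H. Asada, ``The design of open-loop manipulator arms with decoupled and configuration-invariant inertia tensors,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~109, 1987.
\bibitem{hopf} E. Hopf, ``Closed surfaces without conjugate points,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~34, 1948.
\bibitem{burago} D. Burago and S. Ivanov, ``Riemannian tori without conjugate points are flat,'' \emph{Geom. Funct. Anal.}, vol.~4, 1994.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{mather} J. N. Mather, ``Action minimizing invariant measures for positive definite Lagrangian systems,'' \emph{Math. Z.}, vol.~207, 1991.
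\bibitem{abraham} R. Abraham and J. Robbin, \emph{Transversal Mappings and Flows}. Benjamin, 1967.
\end{thebibliography}
\end{document}
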